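\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\title{Optimal constants in the stability of time-changed Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ol}{\overline}

\begin{document}
\maketitle

\begin{abstract}
Consider two scalar diffusions with variance of order $1/n$, written as time changes of the same Brownian motion, whose data differ by order $1/n$. Their drift and variance coefficients are bounded and Lipschitz in space, with constants $L_b\geq0$ and $L_\sigma>0$. Kurtz and Chevallier bounded their distance by a multiple of $\ln n/n$. We show that this almost sure rate cannot be improved in this class of coefficients, and we compute the optimal constants as $n\to\infty$, both at time $T$ and uniformly on $[0,T]$. For $L_b=0$ they are $L_\sigma T/2$ and $2L_\sigma T/\pi$. For $L_b>0$, the optimal growth in time is $e^{L_bt}$. The examples are time-dependent and degenerate: under uniform ellipticity, or in expectation for strong solutions, the rate on $[0,T]$ improves to $\sqrt{\ln n}/n$.
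\end{abstract}

\section{Introduction}

Let $B$ be a standard Brownian motion with augmented filtration $(\mathcal F_u)_{u\geq 0}$. For a real parameter $n\geq2$, consider the equations
\begin{equation}\label{eq:model}
\begin{cases}
X^n(t)=x_0+\frac{D_x}{n}+\int_0^t\big(b(s,X^n(s))+\frac{D_b}{n}\big)ds+\frac1nB(\Lambda^n(t)),\\[1mm]
\ol X^n(t)=x_0+\int_0^t b(s,\ol X^n(s))\,ds+\frac1nB(\ol\Lambda^n(t)),
\end{cases}
\end{equation}
whose \emph{clocks} are
\[
\Lambda^n(t):=\int_0^t\big(n\,a(s,X^n(s))+D_\sigma\big)ds\quad\text{and}\quad\ol\Lambda^n(t):=\int_0^t n\,a(s,\ol X^n(s))\,ds .
\]
This is the setting of \cite[Section 4.2]{Chevallier}, with $n=N^\alpha$ and $a=\ol\sigma^2$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The data $x_0,D_x,D_b\in\R$ and $D_\sigma\geq0$ do not depend on $n$. The functions $b,a:\R_+\times\R\to\R$ are Borel, with $|b|\leq K$ and $0\leq a\leq K$ for some constant $K$. They are Lipschitz in the space variable, with respective constants $L_b\geq0$ and $L_\sigma>0$.
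\end{assumption}

Equations of this form arise in the strong approximation of density dependent Markov chains \cite{Kurtz78,EK}. Their stability is measured by
\[
Z_n(t):=n\,|X^n(t)-\ol X^n(t)|.
\]

Two upper bounds on $Z_n$ are known. The argument of Kurtz \cite[Lemma 3.2]{Kurtz78} gives a bound of order $\ln n$ on each finite time interval. Chevallier \cite[Corollary 4]{Chevallier} makes it uniform in time: for each $\eta>0$, there is one random variable $\Xi$ with exponential moments such that
\begin{equation}\label{eq:known}
Z_n(t)\leq\Xi\,e^{2(L_b+\eta)t}\ln n\qquad\text{for all $n\geq 2$ and $t\geq 0$.}
\end{equation}
In the related problem of Gaussian approximation of the chains, Prodhomme \cite{Prodhomme} avoids the exponential growth in time near a stable equilibrium. We know of no lower bound matching \eqref{eq:known}.

There is reason to doubt the factor $\ln n$. Its proof bounds every increment of $B$ between the two clocks by the modulus of continuity, whereas most increments are much smaller. Indeed, for strong solutions the mean of $\sup_{t\leq T}Z_n(t)$ is only $O(\sqrt{\ln n})$. Our main result shows that $\ln n$ is nevertheless reached along a random sequence of values of $n$, and it gives the best constants. For $T>0$, let $\lambda_T>0$ be the unique solution of
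\[
\int_0^\infty\frac{dx}{\lambda_T+L_bx+L_\sigma x^2/2}=T,
\]
and set
\[
\varphi(T):=\frac{L_\sigma}{2}\int_0^Te^{L_bt}dt,\qquad\Phi(T):=\frac{L_b}{\lambda_T}+\sqrt{\frac{2L_\sigma}{\lambda_T}} .
\]

\begin{theorem}\label{thm:main}
Let $T>0$, $L_b\geq0$ and $L_\sigma>0$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass}, almost surely, for every choice of continuous solutions of \eqref{eq:model},
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\frac{Z_n(T)}{\ln n}\leq\varphi(T)\quad\text{and}\quad\limsup_{n\to\infty}\ \sup_{0\leq t\leq T}\frac{Z_n(t)}{\ln n}\leq\Phi(T).
\end{equation}
\item[(ii)] Both constants are optimal. For each of the two inequalities and each $\varepsilon>0$, there are data satisfying Assumption \ref{ass} such that the equations \eqref{eq:model} have unique strong solutions and, almost surely, the left-hand side is at least the right-hand side minus $\varepsilon$. This holds even if $n$ is restricted to the integers.
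\end{enumerate}
\end{theorem}

When $L_b=0$, one finds $\varphi(T)=L_\sigma T/2$ and $\Phi(T)=2L_\sigma T/\pi$. Gronwall's argument with the exact modulus of continuity of $B$ only gives $L_\sigma T$ in this case. The upper bound therefore needs another ingredient, namely that every solution, adapted or not, has its clock in a short window that follows a stopping time.

Our second result settles the dependence on time when $L_b>0$: the factor $e^{2(L_b+\eta)t}$ in \eqref{eq:known} can be replaced by $e^{L_bt}$, and by nothing of smaller order (Theorem \ref{thm:time}).

Optimality always refers to the class of Assumption \ref{ass}. Our examples depend on time, and their variance coefficient has zeros and is only Lipschitz. We do not determine the best constants for autonomous or smooth coefficients.

Section \ref{sec:about} explains the constants and recalls two facts on Brownian increments. Section \ref{sec:stability} contains the bound uniform in time, and Section \ref{sec:sqrt} two situations where $\ln n$ improves to $\sqrt{\ln n}$. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}.

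\section{About the constants}\label{sec:about}

For $\theta,\lambda\geq0$, not both zero, define
\[
P_\lambda(x):=\lambda+L_bx+\frac{L_\sigma}{2}x^2\quad\text{and}\quad\TT(\theta,\lambda):=\int_\theta^\infty\frac{dx}{P_\lambda(x)} .
\]
Thus $\TT(\theta,\lambda)$ is the explosion time of the Riccati equation $x'=P_\lambda(x)$ started at $\theta$. It is continuous and strictly decreasing in each variable. The map $\TT(0,\cdot)$ is a bijection of $(0,\infty)$, so $\lambda_T$ is well defined and continuous in $T$. A direct integration gives the first of the identities
\begin{equation}\label{eq:critical}
\TT(1/\varphi(T),0)=T=\TT(0,\lambda_T).
\end{equation}

\begin{remark}
Let $Y$ be Feller's branching diffusion, $dY=L_bY\,dt+\sqrt{L_\sigma Y}\,dW$ with $Y_0>0$. Then $\TT(\theta,\lambda)$ is the time at which $\E[\exp(\theta Y_t+\lambda\int_0^tY_s\,ds)]$ becomes infinite, see for instance \cite{KRM}. We do not use this fact, but it explains the theorem. In our examples one clock stops, and the other then follows Lamperti's time-change representation \cite{Lamperti} of $Y$.
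\end{remark}

The square root in $\Phi$ comes from the Erd\H{o}s--R\'enyi law \cite{ER} (see \cite{Kifer} for versions with slowly varying coefficients). Write $\omega_B(t,h):=\sup\{|B(u)-B(v)|:u,v\in[0,t],\ |u-v|\leq h\}$.

\begin{lemma}\label{lem:ER}
Let $\rho>0$. Almost surely, the following holds for all $R,h>0$.
\begin{enumerate}
\item[(i)] $\limsup_{n\to\infty}\omega_B(Rn,h\ln n)/\ln n\leq\sqrt{2h}$.
\item[(ii)] If $h_n\to h$ along a sequence $n\to\infty$, then along this sequence
\[
\liminf\ \max_{\rho n\leq u\leq2\rho n}\frac{B(u+h_n\ln n)-B(u)}{\ln n}\geq\sqrt{2h}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $R$ and $h$, (i) follows from the theorem of Cs\"org\H{o} and R\'ev\'esz \cite{CR} for increments of logarithmic length. It extends to all $R$ and $h$ by monotonicity.

For (ii), fix rationals $h>0$ and $\varepsilon\in(0,1)$. For a large integer $m$, the interval $[\rho(m+1),2\rho m]$ contains a number of order $m/\ln m$ of disjoint intervals of length $h\ln m$. On each of them, the increment of $B$ exceeds $\sqrt{2h(1-\varepsilon)}\ln m$ with probability $m^{-1+\varepsilon+o(1)}$. The probability that none does is at most $\exp(-m^{\varepsilon/2})$, which is summable. Take $m=\lfloor n\rfloor$ and use (i) to control the effect of a small change of $h$.
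\end{proof}

We also use the existence of a random variable $M$, with $\E[e^{cM^2}]<\infty$ for some $c>0$, such that
\begin{equation}\label{eq:M}
|B(u)-B(v)|\leq M\sqrt{(1+|u-v|)\ln(2+u\vee v)}\qquad\text{for all }u,v\geq0 .
\end{equation}
This is a weak form of \cite[Theorem 1]{Chevallier}. It also follows from the Borel--Cantelli lemma, which shows that the best such $M$ is finite, and Fernique's theorem on Gaussian seminorms.

\section{Stability inequality uniform in time}\label{sec:stability}

\subsection{Setting}

For a given path of $B$, a \emph{solution} is any continuous function satisfying the corresponding line of \eqref{eq:model}. Solutions exist by Carath\'eodory's theorem, applied to the differential system satisfied by the integrated drift and the clock. A solution is \emph{strong} if it is a measurable function of $B$ and its clock is, at each time, a stopping time of $(\mathcal F_u)$. Uniqueness and strong existence are delicate for time-change equations (see \cite[Example 3.8]{Kurtz14}), and we assume neither unless stated.

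The letters $c,C$ denote positive deterministic constants that do not depend on $n$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on the path of $B$, but are uniform in the choice of solutions and on bounded time intervals.

Let $A_n(t):=\int_0^tZ_n(s)ds$. Subtracting the two equations gives
\begin{equation}\label{eq:basic}
\begin{cases}
Z_n(t)\leq|D_x|+|D_b|t+L_bA_n(t)+|B(\Lambda^n(t))-B(\ol\Lambda^n(t))|,\\
|\Lambda^n(t)-\ol\Lambda^n(t)|\leq D_\sigma t+L_\sigma A_n(t).
\end{cases}
\end{equation}
Both clocks are at most $(Kn+D_\sigma)t$. Hence \eqref{eq:M} yields, with $\Theta_n:=1+M^2\ln n$,
\begin{equation}\label{eq:basic2}
Z_n(t)\leq L_bA_n(t)+C(1+t)\sqrt{\Theta_n(1+A_n(t))}\qquad\text{for all }t\geq0 .
\end{equation}

\subsection{The result}

\begin{theorem}\label{thm:time}
Let $L_b>0$ and $L_\sigma>0$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass}, there is a random variable $\Xi$, with $\E[e^{c\Xi}]<\infty$ for some $c>0$, such that all solutions satisfy $Z_n(t)\leq\Xi\,e^{L_bt}\ln n$ for all $n\geq2$ and $t\geq0$.
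\item[(ii)] There are data satisfying Assumption \ref{ass}, with unique strong solutions, such that for each $t>1$, almost surely,
\[
\limsup_{n\to\infty,\ n\in\mathbb N}\frac{Z_n(t)}{\ln n}\geq\frac{L_\sigma}{2L_b}\big(e^{L_b(t-1)}-1\big).
\]
\end{enumerate}
\end{theorem}

Part (ii) is proved at the end of Section \ref{sec:proof}.

\begin{proof}[Proof of (i)]
Let $y:=\sqrt{1+A_n/\Theta_n}$. Since $\Theta_n\geq1$, Equation \eqref{eq:basic2} gives
\[
Z_n/\Theta_n=2yy'\leq L_by^2+C(1+t)y .
\]
Dividing by $2y$ leaves a linear inequality, so that
\[
y(t)\leq e^{L_bt/2}\Big(1+\frac C2\int_0^t(1+s)e^{-L_bs/2}ds\Big).
\]
The integral is bounded in $t$ because $L_b>0$. Inserting this in the previous display gives $Z_n(t)\leq C\Theta_ne^{L_bt}$, and we can take $\Xi=C(1+M^2)$.
\end{proof}

The same computation shows, for every $L_b\geq0$ and $T>0$, that
\begin{equation}\label{eq:apriori}
\sup_{t\leq T}Z_n(t)\leq C_T(1+M^2)\ln n .
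\end{equation}

\section{Two frameworks with a smaller logarithm}\label{sec:sqrt}

The next proposition shows what an example for Theorem \ref{thm:main}(ii) must look like: the values of $n$ have to be exceptional, and the variance has to degenerate. The use of optional stopping in its first part is standard for time-change representations, see for instance \cite{AGK}.

\begin{proposition}\label{prop:sqrt}
Let $T>0$.
\begin{enumerate}
\item[(i)] Strong solutions satisfy $\E[\sup_{t\leq T}Z_n(t)]\leq C\sqrt{\ln n}$.
\item[(ii)] If $a\geq a_0$ for some $a_0>0$, then almost surely all solutions satisfy $\sup_{t\leq T}Z_n(t)=O(\sqrt{\ln n})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The clocks are bounded stopping times, so
\[
\E|B(\Lambda^n(t))-B(\ol\Lambda^n(t))|\leq\big(\E|\Lambda^n(t)-\ol\Lambda^n(t)|\big)^{1/2}\leq1+D_\sigma t+L_\sigma\E A_n(t).
\]
By \eqref{eq:basic} and Gronwall's lemma, $\E A_n(T)\leq C$. We conclude with \eqref{eq:basic2} and the Cauchy--Schwarz inequality.

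(ii) Let $\kappa_i$ be the oscillation of $B$ on $[i,i+1]$, with $\kappa_i:=0$ for $i<0$. Fix $\delta>0$ and an interval $[t,t+\delta]\subset[0,T]$. On this interval the clocks differ by at most $d:=D_\sigma T+L_\sigma A_n(t+\delta)$, which is $O(\ln n)$ by \eqref{eq:apriori}. Therefore
\[
|B(\Lambda^n(s))-B(\ol\Lambda^n(s))|\leq\sum_{|i|\leq d+1}\kappa_{\lfloor\ol\Lambda^n(s)\rfloor+i}.
\]
During $[t,t+\delta]$, the clock $\ol\Lambda^n$ visits at most $Kn\delta+2$ consecutive unit intervals and spends a time at most $1/(a_0n)$ in each. By the strong law of large numbers, the integral over $[t,t+\delta]$ of each term of the sum is at most $K\delta\,\E[\kappa_0]/a_0+o(1)$, uniformly in $i$. With \eqref{eq:basic}, we get for all large $n$
\[
A_n(t+\delta)-A_n(t)\leq C\delta\,(1+A_n(t+\delta)),
\]
where $C$ does not depend on $\delta$. Choosing $\delta=T/k\leq1/(2C)$ with $k$ an integer gives $1+A_n(T)\leq2^k$. Equation \eqref{eq:basic2} ends the proof.
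\end{proof}

\begin{remark}
The order $\sqrt{\ln n}$ is optimal in both parts. If $b=0$, $a=1$, $D_x=D_b=0$ and $D_\sigma=1$, then $Z_n(t)=|B(nt+t)-B(nt)|$. At the times $t=iT/n$ with $n/2\leq i\leq n$, these Gaussian increments are independent with variance at least $T/2$. So $\sup_{t\leq T}Z_n(t)\geq c\sqrt{\ln n}$ with probability tending to one.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{A delayed clock}

In this subsection and the next one, $T$ is fixed, $m:=\lfloor n\rfloor$ and $\ell:=\ln m$. We set
\[
R:=(2K+D_\sigma)T+1,\qquad h:=(1+2L_\sigma Te^{L_bT})^2,\qquad H:=h\ell .
\]
Consider the following Euler scheme, which reads $B$ with a delay $H$. The function $\hat X$ is constant on each interval $[i/m,(i+1)/m)$, and
\begin{gather*}
\hat X(i/m):=x_0+\int_0^{i/m}b(s,\hat X(s))ds+\frac1mB(S_m(i/m)),\\
\hat\Lambda(t):=m\int_0^ta(s,\hat X(s))ds,\qquad S_m(t):=(\hat\Lambda(t)-H)^+ .
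\end{gather*}
Each $S_m(t)$ is a bounded stopping time. Indeed, suppose that $S_m(i/m)$ is a stopping time and that $\hat X(0),\dots,\hat X(i/m)$ are $\mathcal F_{S_m(i/m)}$-measurable. For $t\in[i/m,(i+1)/m]$, the variable $S_m(t)$ is then $\mathcal F_{S_m(i/m)}$-measurable and at least $S_m(i/m)$. Hence it is a stopping time, and the induction proceeds.

\begin{lemma}\label{lem:window}
Almost surely, for all large $m$, all $n\in[m,m+1)$ and all solutions,
\[
\Lambda^n(t),\ \ol\Lambda^n(t)\in[S_m(t),S_m(t)+2H]\qquad\text{for all }t\leq T .
\]
\end{lemma}

\begin{proof}
We treat $\Lambda^n$, the case of $\ol\Lambda^n$ being the same with $D_x=D_b=D_\sigma=0$. Let $t_0\leq T$ be maximal such that $|\Lambda^n-\hat\Lambda|\leq H$ on $[0,t_0]$. On this interval $S_m\leq\Lambda^n\leq S_m+2H$, so it suffices to show that $t_0=T$.

On $[0,T]$, all the clocks are at most $Rm$, and $S_m$ increases by at most $K$ during one step of the scheme. Since $0\leq1-m/n\leq1/m$, the function $\Delta:=m|X^n-\hat X|$ satisfies, for $t\leq t_0$,
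\[
\Delta(t)\leq C+L_b\int_0^t\Delta(s)ds+\omega_B(Rm,2H+K)+\frac1m\sup_{u\leq Rm}|B(u)| .
\]
The last term tends to zero, and $\omega_B(Rm,2H+K)\leq(2\sqrt h+o(1))\ell$ by Lemma \ref{lem:ER}(i). Gronwall's lemma gives $\Delta\leq e^{L_bT}(2\sqrt h+o(1))\ell$ on $[0,t_0]$. Therefore
\[
|\Lambda^n(t_0)-\hat\Lambda(t_0)|\leq(K+D_\sigma)T+L_\sigma\int_0^{t_0}\Delta(s)ds\leq\big(h-\sqrt h+o(1)\big)\ell .
\]
This is less than $H$ for large $m$, and continuity forces $t_0=T$.
\end{proof}

The next lemma controls the increments of $B$ in all these windows jointly. For $t\leq T$ and $r\geq0$, let
\[
G_m(t,r):=\frac1\ell\max\Big\{B(S_m(t)+i)-B(S_m(t)+i')\ :\ i,i'\in\{0,\dots,\lfloor2H\rfloor\},\ |i-i'|\leq r\ell\Big\}.
\]
This quantity is non-negative and non-decreasing in $r$.

\begin{lemma}\label{lem:energy}
Let $\mu$ be a finite measure on $[0,T]$. Almost surely, for every continuous $r:[0,T]\to\R_+$,
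\begin{equation}\label{eq:energy}
\limsup_{m\to\infty}\int G_m(t,r(t))\,\mu(dt)\leq1+\frac12\iint\big(r(s)\wedge r(t)\big)\,\mu(ds)\mu(dt).
\end{equation}
\end{lemma}

\begin{proof}
Every continuous $r$ is a uniform limit from above of functions in a fixed countable family of step functions. So it is enough to prove \eqref{eq:energy} for one step function, equal to $r_j$ on $J_j$, where $J_1,\dots,J_k$ is a partition of $[0,T]$. Put $\mu_j:=\mu(J_j)$ and discard the indices with $\mu_j=0$. The double integral equals $Q:=\sum_{j,j'}\mu_j\mu_{j'}(r_j\wedge r_{j'})$.

Fix $t_j\in J_j$ for each $j$. The variable $\ell\sum_j\mu_jG_m(t_j,r_j)$ is the maximum of at most $(2H+1)^{2k}$ stochastic integrals $\int\phi\,dB$. Each integrand has the form $\phi=\sum_j\pm\mu_j\mathbf 1_{\mathcal I_j}$, where the signs are deterministic and $\mathcal I_j$ is an interval between two bounded stopping times, of length at most $r_j\ell$. Whatever the positions of these intervals,
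\[
\int\phi(u)^2du\leq\sum_{j,j'}\mu_j\mu_{j'}|\mathcal I_j\cap\mathcal I_{j'}|\leq Q\ell .
\]
The exponential supermartingale then gives $\E[\exp(\int\phi\,dB)]\leq m^{Q/2}$, whence
\[
\E\Big[\exp\Big(\ell\sum_j\mu_jG_m(t_j,r_j)\Big)\Big]\leq(2H+1)^{2k}m^{Q/2}.
\]
Now $\int G_m(t,r(t))\mu(dt)$ is the average of $\sum_j\mu_jG_m(t_j,r_j)$ when each $t_j$ has law $\mu(\cdot\cap J_j)/\mu_j$. By Jensen's inequality, it satisfies the same exponential bound. So it exceeds $1+Q/2+\varepsilon$ with probability at most $(2H+1)^{2k}m^{-1-\varepsilon}$, which is summable in $m$.
\end{proof}

\subsection{The upper bounds}

\begin{proposition}\label{prop:upper}
If $\TT(\theta,\lambda)\geq T$, then almost surely, for every choice of solutions,
\[
\limsup_{n\to\infty}\frac{\theta Z_n(T)+\lambda A_n(T)}{\ln n}\leq1 .
\]
\end{proposition}

\begin{proof}
Multiplying $(\theta,\lambda)$ by a factor slightly less than one, we may assume that $\TT(\theta,\lambda)>T$. The backward equation $\psi'=-P_\lambda(\psi)$, $\psi(T)=\theta$, then has a non-negative solution on $[0,T]$. Define
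\[
\mu(dt):=P_\lambda(\psi(t))\,dt+\theta\,\delta_T(dt),\qquad\text{so that}\qquad\mu([t,T])=\psi(t).
\]
Fix a path of $B$ for which $M<\infty$ and the previous lemmas hold, and take a sequence $n\to\infty$ that realizes the $\limsup$. By \eqref{eq:apriori}, the functions $Z_n/\ell$ are uniformly bounded on $[0,T]$. Along a subsequence, $Z_n(T)/\ell$ converges to some $\zeta$, the functions $Z_n/\ell$ converge weakly in $L^2(0,T)$ to some $z\geq0$, and $A_n/\ell$ converges uniformly to $A(t):=\int_0^tz(s)ds$.

Let $\varepsilon>0$ and $r:=L_\sigma A+\varepsilon$. For large $n$ and all $t\leq T$, the two clocks lie in $[S_m(t),S_m(t)+2H]$ by Lemma \ref{lem:window}, and differ by at most $r(t)\ell$ by \eqref{eq:basic}. Replace each of them by the nearest point of $S_m(t)+\mathbb Z$ lying between them. If there is no such point, they differ by less than one. In both cases,
\[
|B(\Lambda^n(t))-B(\ol\Lambda^n(t))|\leq\ell\,G_m(t,r(t))+2\omega_B(Rm,1).
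\]
The last term is $o(\ell)$, so \eqref{eq:basic} gives, uniformly in $t\leq T$,
\[
Z_n(t)/\ell\leq L_bA(t)+G_m(t,r(t))+o(1).
\]
Integrate against $\mu$, apply Lemma \ref{lem:energy} and let $\varepsilon\to0$. Since $A$ is non-decreasing, we obtain
\begin{align*}
\theta\zeta+\int_0^TP_\lambda(\psi(t))z(t)\,dt&\leq1+L_b\int A(t)\,\mu(dt)+\frac{L_\sigma}2\iint A(s\wedge t)\,\mu(ds)\mu(dt)\\
&=1+\int_0^T\Big(L_b\psi(t)+\frac{L_\sigma}2\psi(t)^2\Big)z(t)\,dt,
\end{align*}
where the equality is Fubini's theorem. After cancellation, this reads $\theta\zeta+\lambda A(T)\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Apply Proposition \ref{prop:upper} to the two pairs in \eqref{eq:critical}. The first pair gives the first inequality of \eqref{eq:main}. The second gives $\limsup A_n(T)/\ln n\leq1/\lambda_T$. By \eqref{eq:basic},
\[
\sup_{t\leq T}Z_n(t)\leq C+L_bA_n(T)+\omega_B\big(Rn,\,D_\sigma T+L_\sigma A_n(T)\big),
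\]
and Lemma \ref{lem:ER}(i) gives the second inequality.
\end{proof}

\subsection{The example}

Let $\xi_j:=1/(j\ln^2j)$ for $j\geq3$, and define
\[
F:=\R\setminus\bigcup_{j\geq2}(\xi_{2j},\xi_{2j-1})\quad\text{and}\quad g(x):=\operatorname{dist}(x,F).
\]
The function $g$ is bounded and $1$-Lipschitz. It vanishes on $[\xi_{2j+1},\xi_{2j}]$ and equals $x-\xi_{2j}$ on the left half of $[\xi_{2j},\xi_{2j-1}]$. We have $\xi_j-\xi_{j+1}\sim\xi_j^2\ln^2\xi_j$, and therefore
\begin{equation}\label{eq:spacing}
n(\xi_j-\xi_{j+1})\asymp\ln^2n\qquad\text{when}\qquad n\xi_j\asymp\sqrt n .
\end{equation}
Here $\asymp$ means that the ratio of the two sides stays between two positive constants. Given $\rho>0$ and $\tau\in(0,\infty]$, we take $x_0=0$, $D_x=1$, $D_b=D_\sigma=0$ and
\begin{equation}\label{eq:example}
\big(b(t,x),a(t,x)\big):=
\begin{cases}
\big(L_b\,g(x),\,L_\sigma\,g(x)\big)&\text{if }\rho\leq t<\rho+\tau,\\
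(0,1)&\text{otherwise.}
\end{cases}
\end{equation}
Assumption \ref{ass} holds, and the two equations differ only by their initial conditions.

The three periods have different roles. The first one brings both clocks to $\rho n$, so that different values of $n$ try different pieces of the Brownian path. In the second one, for exceptional $n$, the solution $\ol X^n$ is trapped in $F$ while $X^n$ escapes. In the third one, the two clocks scan the path of $B$ with a constant gap.

At time $\rho$, we have $n\ol X^n(\rho)=B(\rho n)$ and $nX^n(\rho)=B(\rho n)+1$. Put
\[
W(u):=B(\rho n+u)-B(\rho n)\quad\text{and}\quad V_n(t):=n\int_\rho^{\rho+t}g(X^n(u))\,du .
\]
For $t\leq\tau$, the first equation of \eqref{eq:model} becomes
\begin{equation}\label{eq:middle}
\Lambda^n(\rho+t)=\rho n+L_\sigma V_n(t),\qquad nX^n(\rho+t)=nX^n(\rho)+L_bV_n(t)+W(L_\sigma V_n(t)).
\end{equation}
The following lemma uses the classical argument for one-dimensional time changes \cite{ES,KS}.

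\begin{lemma}\label{lem:strong}
For each $n$, almost surely, each equation of \eqref{eq:model} with the coefficients \eqref{eq:example} has a unique solution. This solution is strong.
\end{lemma}

\begin{proof}
Both equations are treated alike, and only the second period needs an argument. By \eqref{eq:middle}, the equation is equivalent there to $V_n'=\Gamma(V_n)$, $V_n(0)=0$, where
\[
\Gamma(v):=n\,g\Big(X^n(\rho)+\frac{L_bv+W(L_\sigma v)}n\Big)
\]
is bounded, continuous and non-negative. Let $v_0$ be the first zero of $\Gamma$. Until it reaches $v_0$, the function $V_n$ must be the inverse of $v\mapsto\int_0^vdv'/\Gamma(v')$.

Suppose that $v_0<\infty$. By the strong Markov property, $\Gamma(v_0+v)\leq|L_bv+\tilde W(L_\sigma v)|$ for a Brownian motion $\tilde W$. The local time of a Brownian motion with drift is continuous in space and immediately positive at its starting point. By the occupation formula, almost surely $\int_{v_0}^{v_0+\varepsilon}dv/\Gamma(v)=\infty$ for all $\varepsilon>0$. On the other hand, any solution satisfies $\int_0^{V_n(t)}dv/(\Gamma(v)+\delta)\leq t$ for all $\delta>0$. So $V_n$ cannot go beyond $v_0$, which proves uniqueness. Finally, the event $\{V_n(t)<v\}$ is determined by $\Gamma$ on $[0,v]$, so $\rho n+L_\sigma V_n(t)$ is a stopping time.
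\end{proof}

\subsection{The lower bounds}

\begin{proposition}\label{prop:lower}
Consider the example \eqref{eq:example}, and let $(\theta,\lambda)$ be such that $s:=\TT(\theta,\lambda)\leq\tau$. Let $p>1$ and $0<I<1/p$, and let $(n_k)$ be a deterministic sequence with $n_k\sim k^p$ and $n_k-n_{k-1}\asymp k^{p-1}$. Almost surely, for infinitely many $n=n_k$, the clock $\ol\Lambda^n$ is constant on $[\rho,\rho+s]$ and
\[
\theta Z_n(\rho+s)+\lambda V_n(s)\geq I\ln n .
\]
\end{proposition}

\begin{proof}
In this proof, $\ell:=\ln n$.

\emph{Step 1: the extremal path.} Define $\psi:(0,s]\to[\theta,\infty)$ by $\TT(\psi(t),\lambda)=t$. Then $\psi'=-P_\lambda(\psi)$, $\psi(0+)=\infty$ and $\psi(s)=\theta$. Let
\[
z(t):=\frac{\beta}{P_\lambda(\psi(t))},\qquad z(0):=0,\qquad A(t):=\int_0^tz(u)du,
\]
where $\beta>0$ is chosen so that $\theta z(s)+\lambda A(s)=I$. The function $z$ is continuous on $[0,s]$, and on $(0,s]$ we have
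\[
z'=(L_b+L_\sigma\psi)z\quad\text{and}\quad(\psi z)'=\Big(\frac{L_\sigma}2\psi^2-\lambda\Big)z .
\]
Define $f$ on $[0,L_\sigma A(s)]$ by $f(L_\sigma A(t)):=z(t)-L_bA(t)$, and extend it as a constant. Then $f$ is continuous, $f(0)=0$, and $f'(L_\sigma A(t))=\psi(t)\geq0$. Since $\psi z\to0$ at time zero,
\[
\frac12\int_0^\infty f'(u)^2du=\frac{L_\sigma}2\int_0^s\psi(t)^2z(t)\,dt=\theta z(s)+\lambda A(s)=I .
\]
The function $\chi(v):=L_bv+f(L_\sigma v)$ is non-decreasing, and $A'=z=\chi(A)$ on $[0,s]$.

\emph{Step 2: the cost of following it.} Let $f_\ell(u):=\ell f(u/\ell)$, and consider the event
\[
\mathcal W_n:=\big\{W(u)\geq f_\ell(u)-\tfrac14\ \text{ for all }u\leq\ell^2\big\},
\]
which is independent of $\mathcal F_{\rho n}$. The variable $\mathcal N:=\int f_\ell'\,dW$ is centered Gaussian with variance $2I\ell$. By the Cameron--Martin formula and the reflection principle, for large $n$,
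\begin{equation}\label{eq:cost}
\PP(\mathcal W_n)=\E\Big[e^{-\mathcal N-I\ell}\,;\ \min_{u\leq\ell^2}W(u)\geq-\tfrac14\Big]\geq e^{-I\ell-\ell^{3/4}}\Big(\frac c\ell-e^{-\sqrt\ell/(4I)}\Big)=n^{-I-o(1)} .
\end{equation}

\emph{Step 3: infinitely many successes.} From now on $n=n_k$, with $k$ large. Let
\[
u_k:=\rho n_k+\ln^2n_k,\qquad d_k:=\sqrt{\rho n_k-u_{k-1}},\qquad\Omega_k:=\big\{\sqrt{u_{k-1}}\leq B(u_{k-1})\leq2\sqrt{u_{k-1}}\big\}.
\]
Since $d_k^2\asymp k^{p-1}$, we have $\ell^2/d_k\to0$ and $d_k/\sqrt n\to0$. Let $E_k\in\mathcal F_{u_k}$ be the event that $\Omega_k$ and $\mathcal W_n$ hold, that $0\leq B(\rho n)-B(u_{k-1})\leq d_k$, and that
\begin{equation}\label{eq:edge}
n\xi_{2j}-\tfrac12\leq B(\rho n)\leq n\xi_{2j}\qquad\text{for some }j .
\end{equation}
Given $\mathcal F_{u_{k-1}}$, the density of $B(\rho n)$ is at least $c/d_k$ on the interval $[B(u_{k-1}),B(u_{k-1})+d_k]$. On $\Omega_k$, by \eqref{eq:spacing}, this interval contains at least $c\,d_k/\ell^2$ of the disjoint intervals appearing in \eqref{eq:edge}. Using \eqref{eq:cost} and $pI<1$, we get for large $k$
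\[
\PP(E_k\mid\mathcal F_{u_{k-1}})\geq\mathbf 1_{\Omega_k}\,\frac{c}{\ell^2}\,n^{-I-o(1)}\geq\frac{\mathbf 1_{\Omega_k}}k .
\]

By scaling, the events $\{\sqrt u\leq B(u)\leq2\sqrt u\text{ for all }u\in[2^i,2^{i+1}]\}$ have the same positive probability. Hence infinitely many of them occur with positive probability. This probability is one, by Blumenthal's zero-one law applied to $uB(1/u)$. Moreover, the sum of $1/k$ over the indices $k$ with $u_{k-1}\in[2^i,2^{i+1})$ tends to $(\ln2)/p$. So $\sum_k\mathbf 1_{\Omega_k}/k=\infty$ almost surely. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $E_k$ occur almost surely.

\emph{Step 4: the solutions on $E_k$.} Let $j$ be as in \eqref{eq:edge}. By \eqref{eq:spacing}, the two intervals $[\xi_{2j+1},\xi_{2j}]$ and $[\xi_{2j},\xi_{2j-1}]$ have length at least $c\,\ell^2/n$. In particular $\ol X^n(\rho)\in F$. By Lemma \ref{lem:strong}, $\ol X^n$ and $\ol\Lambda^n$ are constant on $[\rho,\rho+s]$.

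Let $U(t):=n(X^n(\rho+t)-\xi_{2j})$ for $t\leq s$. By \eqref{eq:edge}, $U(0)\geq1/2$ and $U(t)\leq Z_n(\rho+t)$. By \eqref{eq:apriori}, $|U(t)|\leq Z_n(\rho+t)+1/2=O(\ell)$. Hence, for large $k$, we have $V_n'=U^+$ on $[0,s]$ and $L_\sigma V_n(s)\leq\ell^2$. Equation \eqref{eq:middle} and the event $\mathcal W_n$ now give
\[
U=U(0)+L_bV_n+W(L_\sigma V_n)\geq\tfrac14+\ell\,\chi(V_n/\ell)\qquad\text{on }[0,s].
\]
Thus $y:=V_n/\ell$ satisfies $y'>\chi(y)$, while $A'=\chi(A)$. The $C^1$ function $y-A$ vanishes at time zero and has a positive derivative at each of its zeros, so it is non-negative. It follows that $V_n(s)\geq A(s)\ell$ and
\[
Z_n(\rho+s)\geq U(s)\geq\ell\,\chi(A(s))=z(s)\ell .
\]
Since $\theta z(s)+\lambda A(s)=I$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and Theorem \ref{thm:time}(ii)]
We use Proposition \ref{prop:lower} with $n_k=\lfloor k^p\rfloor$. The example does not depend on $p$ or $I$, so we may let $p\downarrow1$ and $I\uparrow1$ along sequences. All the $\limsup$ below are taken along the integers.

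First take $0<\rho<T$, $\tau=\infty$ and $(\theta,\lambda)=(1/\varphi(T-\rho),0)$. By \eqref{eq:critical}, $s=T-\rho$, and so almost surely
\[
\limsup_{n\to\infty}\frac{Z_n(T)}{\ln n}\geq\varphi(T-\rho).
\]
Taking $\rho$ small proves that $\varphi(T)$ is optimal. Taking $\rho=1$, for which the example does not depend on $T$, proves Theorem \ref{thm:time}(ii).

Next take $0<\rho<T/2$, $\tau=T-2\rho$ and $(\theta,\lambda)=(0,\lambda_\tau)$, so that $s=\tau$. Consider the values of $n$ given by Proposition \ref{prop:lower}. The ratio $V_n(\tau)/\ln n$ is bounded: indeed $L_\sigma V_n(\tau)$ is the gap between the clocks at time $\rho+\tau$, and \eqref{eq:basic} and \eqref{eq:apriori} apply. Along a subsequence, it converges to some $v\geq I/\lambda_\tau$. As $t$ runs through $[T-\rho,T]$, the clock $u=\ol\Lambda^n(t)$ runs through $[\rho n,2\rho n]$, and
\[
n\big(X^n(t)-\ol X^n(t)\big)=1+L_bV_n(\tau)+B\big(u+L_\sigma V_n(\tau)\big)-B(u).
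\]
By Lemma \ref{lem:ER}(ii), $\limsup_n\sup_{t\leq T}Z_n(t)/\ln n\geq L_bv+\sqrt{2L_\sigma v}$. Letting $I\uparrow1$, we obtain almost surely
\[
\limsup_{n\to\infty}\ \sup_{t\leq T}\frac{Z_n(t)}{\ln n}\geq\Phi(T-2\rho).
\]
The function $\Phi$ is continuous, so it remains to take $\rho$ small.
\end{proof}

\begin{remark}
In \cite{Chevallier} the parameter is $n=N^\alpha$. If $N$ is required to be an integer, apply Proposition \ref{prop:lower} with $n_k=\lfloor k^{p/\alpha}\rfloor^\alpha$ and $p>\max\{1,\alpha\}$. The lower bounds are unchanged for $\alpha\leq1$, and they hold after division by $\alpha$ for $\alpha>1$. So the rate $\ln N/N^\alpha$ of \cite[Corollary 4]{Chevallier} is optimal for every $\alpha>0$.
\end{remark}

\end{document}
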